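# Universal Covers of Hypergraphs through Decoding GWL-1 Values

Claude

*Autonomous unpublished manuscript*

```
e                          e
├─ u                       ├─ u
│  └─ [e]                  └─ v
│      ├─ u                   └─ g
│      └─ v                      └─ w
└─ v
   ├─ [e]
   │   ├─ u
   │   └─ v
   └─ g
      ├─ [v]
      └─ w
```

**Figure 1:** Two views of the hypergraph with hyperedges $e=\{u,v\}$ and $g=\{v,w\}$. Message passing follows all walks from $e$ (left). The universal cover contains only the walks that never step straight back (right). Deleting the bracketed steps, with everything below them, turns the first tree into the second.

## Abstract

The Generalized Weisfeiler Lehman-1 (GWL-1) algorithm bounds the expressive power of many hypergraph neural networks. Zhang, Xin and Dey (2024) proved that two nodes, or two hyperedges, receive the same GWL-1 value exactly when the universal covers rooted at them agree to the corresponding depth. Their proof depends on a tree reconstruction lemma of Krebs and Verbitsky. We give a shorter, self-contained proof of the full theorem. A GWL-1 value is a multiset of pairs, and the first entry of each pair names the backward step inside the second entry. Deleting that step and recursing decodes the value into the truncated universal cover. The correctness of this rule is a single multiset identity, and the reconstruction lemma becomes a corollary.

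## 1 Introduction

Many hypergraph neural networks pass messages alternately from nodes to hyperedges and from hyperedges to nodes. The combinatorial model of this computation is GWL-1 (Huang & Yang, 2021). The central theorem of Zhang, Xin and Dey (2024, Theorem 4.3) determines exactly what it sees. After $i$ iterations, a hyperedge sees the universal cover of the star expansion to depth $2i-1$, and a node sees it to depth $2i$. Their analysis of symmetry breaking is built on this theorem.

One direction is routine: values are computed locally, so the tree determines the value. The difficulty lies in the converse. A vertex also hears its own earlier messages reflected by its neighbors, as in Figure 1. These echoes must be removed to obtain the universal cover, although messages carry no sender names.

We observe that GWL-1 already stores what is needed to remove them. Each received message is paired with the receiver's previous value, and that previous value is precisely the echo contained in the message.

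**Contributions.**

- **An explicit decoder.** A one-line recursion turns a GWL-1 value into the truncated universal cover, without access to the hypergraph or to the iteration number.
- **A short proof of the characterization.** It covers both nodes and hyperedges, at every iteration and with the exact depths. It appears in full in Appendix A.1 and uses no outside result.
- **Short proofs of related statements.** We recover the Krebs–Verbitsky reconstruction lemma, and the invariance and expressivity guarantee for symmetry breaking.

## 2 Background

We write $\{\!\!\{\cdots\}\!\!\}$ for a multiset, $\emptyset$ for the empty multiset, and $N(x)$ for the set of neighbors of a vertex $x$ in a graph.

### 2.1 Hypergraphs and Universal Covers

**Definition 2.1.** A *hypergraph* $\mathcal H=(\mathcal V,\mathcal E)$ has a finite node set $\mathcal V$ and a finite family $\mathcal E$ of nonempty subsets of $\mathcal V$, with repetitions allowed. Its *star expansion* $\mathcal B$ has a red vertex for each node, a blue vertex for each hyperedge, and an edge $ve$ whenever $v\in e$. We call $\mathcal H$ *connected* if $\mathcal B$ is.

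**Definition 2.2.** A *universal cover* of a connected $\mathcal B$ is a tree $T$ with a map $p:T\to\mathcal B$ that sends each $N(x)$ bijectively onto $N(p(x))$. A vertex $x$ inherits the color of $p(x)$. We write $T^r_x$ for the subtree of vertices within distance $r$ of $x$, rooted at $x$.

The symbol $\cong$ denotes isomorphism of rooted trees, and $\cong_c$ also requires colors to be preserved. Colors alternate with depth, so the two notions coincide when the roots have the same color.

### 2.2 The GWL-1 Algorithm

We use the same version of GWL-1 as Zhang et al. (2024). It starts from $f_e^0=h_v^0=\emptyset$ and sets

$$
f_e^{i+1}=\{\!\!\{(f_e^i,h_v^i): v\in e\}\!\!\},\qquad
h_v^{i+1}=\{\!\!\{(h_v^i,f_e^{i+1}): e\ni v\}\!\!\}. \tag{1}
$$

The values are thus finitely nested multisets of pairs.

## 3 Related Work and Existing Proofs

The link between color refinement and universal covers goes back to Angluin (1980). Krebs and Verbitsky (2015, Lemma 2.6) prove it round by round for graphs. Böker (2019) relates one round of hypergraph color refinement to two rounds on the star expansion, and our indexing follows that correspondence.

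The argument of Krebs and Verbitsky rests on their Lemma 2.5, which reconstructs a ball in a tree from smaller balls around its center and the center's neighbors. An isomorphism between two neighboring balls need not respect the direction of the center. They resolve this by comparing branches in a further induction, two levels at a time. Zhang et al. (2024) import this lemma, derive a two-colored version, rewrite the update rule, and then induct jointly over nodes and hyperedges.

The idea of discarding the parent is not ours. Bamberger (2022, Lemma 2.11) builds an isomorphism between stably colored trees by matching the neighbors not yet visited. De Santis et al. (2026, Appendix B.3) count children of each stable color by subtracting the parent. Such arguments can be adapted to finite depth. One then tracks a different round at each level, checks that later colors determine earlier ones so that the parents cancel, and chooses matchings between the children.

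The closest construction to ours is that of Courcelle (2022, Section 5). He recovers the whole universal cover from the complete tree of walks. At each non-root vertex he prunes one child whose subtree is isomorphic to the subtree of that vertex's parent, and he shows that the choices do not affect the result.

Our decoder is a finite-depth form of this pruning. What we add is the observation that Equation 1 stores the exact item to be deleted, already at the correct depth. Nothing has to be truncated, matched or chosen.

## 4 The Characterization of GWL-1

We state the theorem to be proved.

**Theorem 4.1** (Zhang et al., 2024, Theorem 4.3)**.** *Let $\mathcal H_1,\mathcal H_2$ be connected hypergraphs, and let $p_j:T_j\to\mathcal B_j$ be universal covers of their star expansions. For $j=1,2$, let $e_j=p_j(\tilde e_j)$ be a hyperedge and $v_j=p_j(\tilde v_j)$ a node. Then for every $i\ge1$:*

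- $(T_1)^{2i-1}_{\tilde e_1}\cong_c (T_2)^{2i-1}_{\tilde e_2}$ *if and only if* $f^i_{e_1}=f^i_{e_2}$;
- $(T_1)^{2i}_{\tilde v_1}\cong_c (T_2)^{2i}_{\tilde v_2}$ *if and only if* $h^i_{v_1}=h^i_{v_2}$.

To treat both cases together, we index values by depth. For a vertex $x$ of a universal cover $T$ and for $i\geq 0$, put

$$
c_{2i-1}(x)\triangleq f^i_{p(x)}\ \text{ if $x$ is blue},\qquad c_{2i}(x)\triangleq h^i_{p(x)}\ \text{ if $x$ is red}.
$$

Whenever we write $c_r(x)$, the parity of $r$ is understood to match the color of $x$. Since $p$ is bijective on neighborhoods, Equation 1 becomes

$$
c_{-1}=c_0=\emptyset,\qquad c_r(x)=\{\!\!\{(c_{r-2}(x),\,c_{r-1}(y)) : y\in N(x)\}\!\!\}\quad(r\ge1). \tag{2}
$$

In this notation, Theorem 4.1 says that $c_r(x)$ and the isomorphism type of $T^r_x$ determine each other.

## 5 Method

We now define the map from values to trees.

**Definition 5.1.** *Codes* are defined inductively, starting from $\emptyset$. A code is a finite multiset of pairs whose first entries are all equal and whose second entries are codes. For a code $K$, let $K\ominus a$ be $K$ with one pair whose second entry is $a$ deleted. If there is no such pair, let $K\ominus a=K$.

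Pairs of $K$ with the same second entry are equal, so $K\ominus a$ is a well-defined code. Every GWL-1 value is a code.

> **Algorithm 1: A Decoding Algorithm**
>
> **Data:** A code $M$.
>
> **Result:** A rooted tree $\tau(M)$.
>
> Create a root. For each pair $(a,K)$ in $M$, counted with multiplicity, attach $\tau(K\ominus a)$ as a child subtree of the root.

The recursion terminates because the nesting depth decreases. In particular, $\tau(\emptyset)$ is a single vertex.

**Illustration:** In Figure 1, both hyperedges have first value $F=\{\!\!\{(\emptyset,\emptyset),(\emptyset,\emptyset)\}\!\!\}$. Hence

$$
h^1_u=\{\!\!\{(\emptyset,F)\}\!\!\},\qquad h^1_v=\{\!\!\{(\emptyset,F),(\emptyset,F)\}\!\!\},\qquad f^2_e=\{\!\!\{(F,h^1_u),(F,h^1_v)\}\!\!\}.
$$

The root of $\tau(f^2_e)$ has two children. The first is a leaf, since $h^1_u\ominus F=\emptyset$. The second has code $h^1_v\ominus F=\{\!\!\{(\emptyset,F)\}\!\!\}$. Its only child has code $F\ominus\emptyset=\{\!\!\{(\emptyset,\emptyset)\}\!\!\}$ and so carries one leaf. The result is the right-hand tree of Figure 1.

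### 5.1 Algorithm Guarantees

**Notation:** Let $r\ge0$ and $S\subseteq N(x)$.

- $c_r(x,S)$ is the submultiset of $c_r(x)$ contributed by the neighbors $y\in S$ in Equation 2. For $r=0$ it is empty.
- $T^r(x,S)$ is the rooted subtree of $T^r_x$ formed by $x$ and the branches that start at vertices of $S$.

**Lemma 5.1.** *We have $\tau(c_r(x,S))\cong T^r(x,S)$. In particular, $\tau(c_r(x))\cong T^r_x$.*

The reason is that for adjacent $x,y$ and $r\ge1$,

$$
c_{r-1}(y)\ominus c_{r-2}(x)=c_{r-1}\big(y,\,N(y)\setminus\{x\}\big). \tag{3}
$$

The two values on the left are the two entries of the pair that $y$ contributes to $c_r(x)$. Each recursive call therefore removes exactly the step back to the parent. Equal values decode to the same tree, which gives the difficult direction of Theorem 4.1.

## 6 Discussion

The lemma that carried the difficulty in the earlier proof now follows from one application of Equation 2.

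**Corollary 6.1** (Krebs & Verbitsky, 2015, Lemma 2.5)**.** *Let $T,U$ be locally finite trees. Let $x\in T$ and $y\in U$ have neighbors $x_1,\dots,x_k$ and $y_1,\dots,y_k$, and let $r\ge1$. If $T^{r-1}_x\cong U^{r-1}_y$ and $T^r_{x_j}\cong U^r_{y_j}$ for all $j$, then $T^{r+1}_x\cong U^{r+1}_y$.*

The symmetry breaking guarantee of Zhang et al. also has a direct proof. Fix $L\in\{1,2,\dots,\infty\}$ and group the nodes into *classes* by their value $h^L$. For $L=\infty$, two nodes share a class if their values agree at every iteration. Each class, together with the hyperedges contained in it, is a hypergraph. Call the node sets of its connected components *blocks*. Their augmented hypergraph $\hat{\mathcal H}$ is $\mathcal H$ with every block added as one further hyperedge.

**Theorem 6.2** (Invariance and Expressivity)**.**

1. *Nodes related by an automorphism of $\mathcal H$ have equal GWL-1 values on $\hat{\mathcal H}$ at every iteration.*
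2. *Nodes of one class that lie in blocks of different sizes have different values on $\hat{\mathcal H}$ at every iteration $i\ge1$. For every $L$, some hypergraph has such nodes.*

The case $L=\infty$ gives Theorem 5.6 of Zhang et al. (2024). Part 2 does not require the blocks to be far apart.

Their Theorem 5.5 counts the pairs of node sets that are separated in this way, under asymptotic hypotheses with a parameter $\epsilon$. Appendix A.3 shows that for $0<\epsilon\le1$ those hypotheses cannot all hold on large hypergraphs. We therefore state the separation property itself in Part 2.

## 7 Conclusion

A GWL-1 value can be read directly as a truncated universal cover, by deleting from the second entry of each pair the item named by the first entry. With the locality of message passing, this proves the characterization of GWL-1 at every depth.

# Appendix

## A Proofs

### A.1 The Characterization of GWL-1

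**Lemma 5.1 (restated).** *For $r\ge0$ and $S\subseteq N(x)$, we have $\tau(c_r(x,S))\cong T^r(x,S)$.*

*Proof.* We first check Equation 3. For $r=1$, both sides are empty. For $r\ge2$, the neighbor $x$ contributes the pair $(c_{r-3}(y),c_{r-2}(x))$ to $c_{r-1}(y)$, and the operation $\ominus\,c_{r-2}(x)$ deletes one copy of this pair.

Now induct on $r$. For $r=0$, both trees are a single vertex. For $r\ge1$, the root of $\tau(c_r(x,S))$ has one child subtree for each $y\in S$, namely

$$
\tau\big(c_{r-1}(y)\ominus c_{r-2}(x)\big)
=\tau\big(c_{r-1}(y,N(y)\setminus\{x\})\big)
\cong T^{r-1}(y,N(y)\setminus\{x\}).
$$

The two steps use Equation 3 and the induction hypothesis. The last tree is the branch of $T^r(x,S)$ that starts at $y$. ∎

**Theorem 4.1 (restated).** *Let $x_1\in T_1$ and $x_2\in T_2$ be both blue with $r=2i-1$, or both red with $r=2i$. Then $(T_1)^r_{x_1}\cong_c(T_2)^r_{x_2}$ if and only if $c_r(x_1)=c_r(x_2)$.*

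*Proof.* ($\Leftarrow$) By Lemma 5.1,

$$
(T_1)^r_{x_1}\cong\tau(c_r(x_1))=\tau(c_r(x_2))\cong(T_2)^r_{x_2}.
$$

The roots have the same color, so this isomorphism preserves colors.

($\Rightarrow$) This is the usual locality argument. Let $\phi$ be the isomorphism. We show by induction on $s$ that $c_s(u)=c_s(\phi(u))$ whenever $u\in(T_1)^r_{x_1}$ has depth at most $r-s$.

For $s\le0$, both values are empty. For $s\ge1$, the vertices $u$ and $\phi(u)$ have depth less than $r$, so $\phi$ maps $N(u)$ bijectively onto $N(\phi(u))$. Every $y\in N(u)$ has depth at most $r-(s-1)$. The induction hypothesis therefore applies to $c_{s-2}(u)$ and to every $c_{s-1}(y)$, and Equation 2 gives the claim. Finally, take $u=x_1$ and $s=r$. ∎

This completes the proof of the main theorem.

### A.2 Further Results

**Proof of Corollary 6.1.** On any locally finite tree, Equation 2 defines $c_r(x)$ for all vertices $x$ and all $r\ge-1$. With colors ignored, the proofs in Appendix A.1 use only this recursion. So two balls of radius $r\geq 0$ are isomorphic exactly when their roots have the same value $c_r$.

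The hypotheses thus give $c_{r-1}(x)=c_{r-1}(y)$ and $c_r(x_j)=c_r(y_j)$ for all $j$. By Equation 2, $c_{r+1}(x)=c_{r+1}(y)$. Hence $T_x^{r+1}\cong U_y^{r+1}$. ∎

**Proof of Theorem 6.2.**

**1. Invariance:** By induction on Equation 1, an automorphism of a hypergraph preserves all its GWL-1 values. An automorphism of $\mathcal H$ therefore maps each class to itself and permutes the blocks. It thus extends to an automorphism of $\hat{\mathcal H}$, and so it preserves the values on $\hat{\mathcal H}$.

**2. Expressivity:** The value $h_v^{i+1}$ determines $h_v^i$. Indeed, $h_v^i$ is the common first entry of its pairs, and if there are no pairs then all values of $v$ are empty. Also, $f^1_e$ consists of $|e|$ copies of $(\emptyset,\emptyset)$, so $h^1_v$ records exactly the multiset $\{\!\!\{|e|:e\ni v\}\!\!\}$.

Two nodes of one class therefore have the same multiset of hyperedge sizes in $\mathcal H$. In $\hat{\mathcal H}$, each multiset gains one element, the size of the node's block. If the block sizes differ, the values on $\hat{\mathcal H}$ differ at iteration 1, and hence at all later iterations.

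For an example, take the disjoint union of a 3-cycle and a 4-cycle, viewed as a 2-uniform hypergraph. Every vertex of its star expansion has degree 2, so by induction all nodes have equal values at each iteration. The blocks are the two cycles, of sizes 3 and 4. ∎

### A.3 The Hypotheses of the Counting Theorem

Let $n=|\mathcal V|$, and let $L,k,\epsilon$ be constants. The hypotheses of Theorem 5.5 of Zhang et al. (2024) include the following uniform bounds:

- $\sum_{e\ni v}|e|=O(\log^{(1-\epsilon)/(4L)}n)$ for each node $v$;
- each class has $O(1)$ distinct block sizes;
- each class has $O(n^\epsilon/\log^{1/(2k)}n)$ nodes in blocks of any one size.

**Observation.** *For $0<\epsilon\le1$, these bounds cannot all hold as $n\to\infty$.*

*Proof.* We use the same tree count as their proof. By the first bound, each ball of radius $2L$ in the universal cover of a component has at most $m=O(\log^{(1-\epsilon)/2}n)$ vertices. There are at most $4^m=O(n^{1-\epsilon})$ rooted trees with at most $m$ vertices. By Theorem 4.1, applied to the components, there are $O(n^{1-\epsilon})$ classes. By the other two bounds, each class has $o(n^\epsilon)$ nodes. This gives $n=o(n)$, a contradiction. ∎

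For $\epsilon>1$, the conclusion of that theorem asks for $\omega(n^{2k\epsilon})$ pairs of $k$-node sets, whereas at most $n^{2k}$ such pairs exist.
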